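# Smoothness of independence models over all contingency tables is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual asymptotic theory applies to an independence model for categorical variables when the model is a smooth manifold. Graphical models and marginal parameterizations provide many sufficient conditions for this. We prove that no effective family of conditions can be complete. It is undecidable whether a list of conditional independencies defines a smooth model of strictly positive distributions for all numbers of categories. This holds already when each statement concerns two single variables given at most two others. With at most one conditioning variable, we give a decidable necessary and sufficient condition. With context-specific independencies, the problem is undecidable on eight variables, five of which have unrestricted numbers of categories. On a prescribed table with two binary responses and three covariates, smoothness is coNP-hard to decide once a context may involve a response. In that setting, every real algebraic singularity defined over the rationals occurs, up to a smooth factor.

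*Keywords:* Categorical variables; conditional independence; context-specific independence; marginal models; smoothness; undecidability

## 1. Introduction

A hypothesis on a contingency table is often a list of independencies, stated in different marginal tables and possibly only in certain contexts. Chi-squared approximations and the usual counts of degrees of freedom presuppose that the distributions satisfying the list form a smooth manifold. This can fail even for three variables. Nicolussi and Cazzaro [18] give smoothness as a main reason for working with stratified chain regression graphical models (SCRGMs), and they restrict the variables that may appear in the label of an arc. The general question behind such restrictions is which lists define smooth models.

Several authors have given partial answers. Bergsma and Rudas [1] proved that complete and hierarchical marginal log-linear parameterizations are smooth. Rudas et al. [21] and Forcina et al. [12] derived sufficient conditions for lists of independencies, and Forcina [11] and Evans [9] treated some non-hierarchical cases. Drton [5] showed that chain graph models of type IV are smooth, while those of types II and III need not be. Further smooth classes are due to Evans and Richardson [10] and Nicolussi and Colombi [19]. Colombi and Forcina [4] restored smoothness in some singular models by means of context-specific independencies (CSIs). For Gaussian models, see Drton and Xiao [8].

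In this work, we show that these results cannot be completed to an effective characterization. The lists that are smooth for all numbers of categories are not recursively enumerable. For statements about two single variables, we locate the boundary exactly: the problem is decidable with one conditioning variable and undecidable with two. We also determine how much harder it becomes with CSIs.

The closest earlier results concern the implication problem. Li [14] and Kühne and Yashfe [13] proved that it is undecidable for discrete variables. Their constructions use functional dependencies, which strictly positive distributions do not have. Smoothness also requires a different kind of reduction. For a negative instance, all degenerate solutions together must form a manifold. We achieve this with a feedback loop, which removes all the dependencies under study as soon as three of them vanish. Boege [2] proved universality and hardness results for Gaussian implication, in the spirit of our Theorem 4.2.

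The paper is organized as follows. Section 2 gives the background. Section 3 treats conditional independencies and Section 4 treats CSIs. Section 5 contains the conclusions. Appendix A.1 collects the auxiliary results, and all the remaining proofs are in Appendix A.2.

## 2. Independence models and smoothness

Let $X_V=(X_v)_{v\in V}$ be categorical variables with values in a finite table $\mathcal I=\prod_v\mathcal I_v$, where $|\mathcal I_v|\ge2$. The statement $\langle A,B|C\rangle$, for disjoint sets, means that $X_A$ and $X_B$ are independent given $X_C$. It is *marginal* if $C=\varnothing$. It is *elementary of order* $|C|$ if $A$ and $B$ are single variables. A CSI requires the independence only for specified values of $X_C$.

**Definition 2.1.** The model $\mathcal M(\mathcal J)$ of a list $\mathcal J$ on a table is the set of strictly positive distributions satisfying all its statements. It is *smooth* if it is a $C^\infty$ submanifold of the simplex. A list of conditional independencies is *always smooth* if its model is smooth on every table.

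We say that a property holds *on all large tables* if it holds whenever every variable has sufficiently many categories.

Let $H_a$ be the space of zero-mean functions of $X_a$, with the covariance inner product. Define
$$K_{ab}:H_b\to H_a,\qquad K_{ab}f=E\{f(X_b)\mid X_a\}.$$
Then $K_{ba}=K_{ab}^*$, and $K_{ab}=0$ exactly when $X_a$ and $X_b$ are independent. Strict positivity gives $\|K_{ab}\|<1$ for $a\ne b$. Moreover,
$$\langle a,b|c\rangle\ \Longrightarrow\ K_{ab}=K_{ac}K_{cb}.\tag{1}$$
The same formula holds when $c$ is a set of variables.

We use two elementary lemmas. The first is essentially known, see Drton and Richardson [7] and Roverato et al. [20].

**Lemma 1.** *Consider finitely many strictly positive distributions on one table. Impose marginal independencies within them and equalities of corresponding marginal distributions between them. The solutions form a connected smooth manifold.*

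**Lemma 2.** *Let $\mathcal M_0\subseteq\mathcal M$, where $\mathcal M_0$ is a connected manifold. Suppose that the two sets coincide near some point of $\mathcal M_0$, and that another point of $\mathcal M_0$ is a limit of points of $\mathcal M\setminus\mathcal M_0$. Then $\mathcal M$ is not a topological manifold.*

## 3. Smoothness of conditional independence models

### 3.1. One conditioning variable

Let $\mathcal J$ consist of elementary statements of order at most one. Form a directed graph on the unordered pairs of variables, with arrows from $ab$ to $ac$ and to $cb$ for each statement $\langle a,b|c\rangle$.

**Definition 3.1.** A pair $ab$ is *free* if no statement has the form $\langle a,b|C\rangle$. It is *null* if $\langle a,b|\varnothing\rangle\in\mathcal J$ or if $ab$ lies on a directed cycle. For each remaining pair, choose one statement $\langle a,b|c\rangle$. Define recursively
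$$\omega(a,b)=\begin{cases}\text{the walk }(a,b),&ab\text{ free},\\ 0,&ab\text{ null},\\ \omega(a,c)\,\omega(c,b),&\text{otherwise}.\end{cases}$$
The product is concatenation of walks, and any product with $0$ is $0$. The list is *consistent* if $\omega(a,b)=\omega(a,c)\omega(c,b)$ for every $\langle a,b|c\rangle\in\mathcal J$.

The recursion terminates because pairs on cycles are null.

**Theorem 3.1.** *A list of elementary statements of order at most one is always smooth if and only if it is consistent. If it is inconsistent, then on all large tables its model is not a $C^1$ manifold at the uniform distribution.*

**Example 3.1.** For $\{\langle1,2|\varnothing\rangle,\langle1,2|3\rangle\}$ we have $\omega(1,2)=0$, while $\omega(1,3)\omega(3,2)=(1,3,2)$. This is the classical singular model. For $\{\langle1,2|3\rangle,\langle1,3|4\rangle,\langle1,4|2\rangle\}$, the pairs $12$, $13$ and $14$ are null, and the list is consistent.

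### 3.2. Two conditioning variables

With one conditioning variable, dependence decreases strictly around a cycle. Two conditioning variables allow information from several sources to be pooled, so a cycle can sustain itself. This changes the nature of the problem.

**Theorem 3.2.** *Given a finitely presented group $G$ and a word $w$, one can compute a list $\mathcal J$ of elementary statements of order at most two, and a list $\mathcal J_0$ of marginal independencies, with the following properties.*

i. *If $w$ is trivial in every finite quotient of $G$, then $\mathcal M(\mathcal J)=\mathcal M(\mathcal J_0)$ on every table. In particular, $\mathcal J$ is always smooth.*

ii. *Otherwise, on all large tables, $\mathcal M(\mathcal J)$ is not a topological manifold.*

*Consequently, it is undecidable whether a list of elementary statements of order at most two is always smooth.*

**Corollary 3.1.** *For lists of elementary statements of order at most two:*

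i. *the always smooth lists are not recursively enumerable;*

ii. *there is no computable function $F$ such that smoothness on all tables with at most $F(|V|)$ categories per variable implies smoothness on every table;*

iii. *it is undecidable whether a list defines, on every table, a model given by zero constraints on a complete and hierarchical marginal log-linear parameterization;*

iv. *the implication problem for strictly positive distributions on arbitrary finite tables is undecidable.*

By (i), any sound criterion with certificates that a computer can check misses some always smooth list. The certificate may be a graph, an ordering of marginal sets or a formal derivation.

We now describe the construction. We may assume that
$$G=\langle S\mid e=1,\ g_0g_1g_2=1\text{ for }(g_0,g_1,g_2)\in R\rangle,\qquad e,w\in S.$$
We may also assume that $S$ has an involution $g\mapsto g'$ fixing $e$, and that $R$ contains every rearrangement of $(g,g',e)$. To reach this form, add symbols for the identity, for the prefixes of the relators and of $w$, and for all inverses.

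The following graph is modeled on the Dowling geometries used in [13].

**Definition 3.2.** The graph $\Gamma$ has three kinds of vertices:

- the *corners* $0,1,2$, read modulo 3;
- the *midpoints* $(g,i)$, for $g\in S$ and $i=0,1,2$, each adjacent to the corners $i$ and $i+1$;
- the *centers* $t=(g_0,g_1,g_2)\in R$, each adjacent to $(g_0,0)$, $(g_1,1)$ and $(g_2,2)$.

A *diamond* is a quadruple $(u,z_1,z_2,u')$ of one of two kinds:

- $(u,z_1,z_2,u)$, where $z_1,z_2$ are distinct neighbors of a vertex $u$;
- $(i,(g_{i-1},i-1),(g_i,i),t)$, where $t=(g_0,g_1,g_2)\in R$.

Every vertex has at least two neighbors, so every ordered adjacent pair $(u,z)$ occurs in a diamond starting at $u$. We write $z_w=(w,0)$ and $z_e=(e,0)$.

The variables are split into two sides. Below, $j=1,2,3$ and $k=1,\dots,n$.

- The *left* variables are the vertices of $\Gamma$, the variables $h$ and $f_j$, the *relays* $m$ and $m_{jk}$, and the nodes of a full binary tree with leaves $l_{jk}$ and root $o$.
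- The *right* variables are a copy $\bar v$ of each vertex $v$ of $\Gamma$, one variable $r$ for each diamond $r$, and the variables $y$, $y_j$ and $y_j'$.

For left variables $a,a'$ and right variables $b,b'$, we abbreviate statements as *steps*:
$$[a,b]\to[a',b]\ \text{ means }\ \langle a',b|a\rangle,\qquad [a,b]\to[a,b']\ \text{ means }\ \langle a,b'|b\rangle.$$
The *link* of the step is the pair $aa'$ or $bb'$, respectively. By (1), a step multiplies $K_{ab}$ on the left or on the right by the operator of its link.

**Definition 3.3.** The list $\mathcal J$ consists of the following statements.

**L1.** For every vertex $v$ of $\Gamma$: $\ [h,y]\to[h,\bar v]\to[v,\bar v]$.

**L2.** For every diamond $r=(u,z_1,z_2,u')$ and each $z\in\{z_1,z_2\}$:
$$[z,\bar z]\to[z,r]\to[z,\bar u],\qquad [u,\bar u]\to[z,\bar u],\qquad [z,r]\to[u',r].$$

**L3.** $[1,\bar1]\to[1,y_j]\to[z_w,y_j]\to[0,y_j]\to[f_j,y_j]$, together with $\langle f_j,y_j|\varnothing\rangle$.

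**L4.** $[1,y_j]\to[1,y_j']\to[z_e,y_j']\to[0,y_j']\to[f_j,y_j']\to[f_j,y]$.

**L5.** $[f_j,y]\to[m_{jk},y]\to[l_{jk},y]$ and $[o,y]\to[m,y]\to[h,y]$.

**L6.** For every internal node $c$ of the tree, with children $c',c''$: $\ \langle c',c''|y\rangle$ and $\langle c,y|\{c',c''\}\rangle$.

Let $N$ be the number of distinct links in L1–L4, which does not depend on $n$. We take the odd number $n=10^5(N+1)^{20}+1$.

A pair $[a,b]$ is *active* if it occurs in a step, or if it is $[c,y]$ for a node $c$ of the tree. Write $\mathcal M=\mathcal M(\mathcal J)$, and let $\mathcal M_0$ be its subset on which all active pairs are independent.

By contraction and weak union, $\mathcal M_0=\mathcal M(\mathcal J_0)$ for a list $\mathcal J_0$ of marginal independencies. It replaces a step by $\langle\{a,a'\},b|\varnothing\rangle$ or $\langle a,\{b,b'\}|\varnothing\rangle$. It replaces L6 by $\langle c',c''|\varnothing\rangle$ and $\langle\{c,c',c''\},y|\varnothing\rangle$.

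The parts of the list have distinct roles. L2 produces an orthogonal representation of $G$. L3 and L4 let dependence pass only if $w$ acts nontrivially. L5 and L6 amplify what passes, and L1 feeds it back. The next three lemmas make this precise.

**Lemma 3.** *If $w$ is trivial in every finite quotient of $G$, then $\mathcal M=\mathcal M_0$ on every table.*

**Lemma 4.** *On every table, $\mathcal M$ and $\mathcal M_0$ coincide near the uniform distribution.*

**Lemma 5.** *Suppose that $w$ is nontrivial in a finite quotient of $G$. On all large tables there is a differentiable curve $p_\delta$, defined for small $\delta\ge0$, such that $p_0\in\mathcal M_0$ and $p_\delta\in\mathcal M$. Along it, two fixed functions of $X_h$ and $X_y$ have covariance equal to a positive multiple of $\delta$.*

These lemmas have a direct consequence for testing. At $p_0$, the tangent cone of $\mathcal M$ strictly contains the tangent space of $\mathcal M_0$. The likelihood ratio statistic against the saturated model converges to the squared distance of a Gaussian vector from this cone, see Drton [6]. Its limit at $p_0$ therefore differs from the chi-squared law that holds near the uniform distribution.

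## 4. Smoothness of context-specific independence models

On a fixed number of variables there are only finitely many lists of conditional independencies. With CSIs, the categories of three covariates can encode a list of any length.

**Definition 4.1.** Let $Y$ be a vector of responses. Let $Z_1,Z_2,Z_3$ be covariates, with $Z_3$ binary. Call the categories $\rho$ of $Z_1$ *rows* and the categories $s$ of $Z_2$ *columns*. The *grid statements* are
$$Y\perp\!\!\!\perp Z_2\mid(Z_1,Z_3=0),\qquad Y\perp\!\!\!\perp Z_1\mid(Z_2,Z_3=1).$$

Under these statements, the law of $Y$ given $(\rho,s,0)$ is a distribution $P_\rho$, and its law given $(\rho,s,1)$ is a distribution $Q_s$. The law of the covariates is unrestricted. The further CSI
$$Y_A\perp\!\!\!\perp Z_3\mid(Z_1=\rho,Z_2=s)\tag{2}$$
equates the $A$-margins of $P_\rho$ and $Q_s$.

**Theorem 4.1.** *Consider lists of CSIs on five responses and three covariates. The categories of the covariates are part of the input, and only values of covariates are specified in the contexts. It is undecidable whether such a list defines a smooth model for all numbers of categories of the responses.*

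In Theorem 4.1, responses do occur in conditioning sets. If we impose only the grid statements, statements (2), and marginal independencies within the $P_\rho$ and $Q_s$, then the model is smooth by Lemma 1. These are constraints of the regression type used in SCRGMs.

Now take two binary responses and allow one more type of statement,
$$Y_1\perp\!\!\!\perp Z_3\mid(Z_1=\rho,Z_2=s,Y_2=i).\tag{3}$$
Graphically, the label on the arrow $Z_3\to Y_1$ quotes the other response. Such labels are excluded in [18]. Allowing them gives universality in the sense of Mnëv [17].

**Theorem 4.2.** *Let $\mathcal X\subseteq(0,1)^k$ be the common zero set of finitely many integer polynomials. One can construct a table on two binary responses and three covariates, and a list consisting of the grid statements, the statement $Y_1\perp\!\!\!\perp Y_2\mid(Z_1,Z_2,Z_3=1)$, and statements of types (2) and (3), such that:*

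i. *if $\mathcal X$ is empty, the model is smooth;*

ii. *otherwise, the model is not a topological manifold, and it has an open subset diffeomorphic to $\mathcal X\times\mathbb R^q$ for some $q$.*

*Deciding smoothness of these models on the given table is hard for the universal theory of the reals, and in particular coNP-hard. This holds even when the number of cells counts as part of the input size.*

Here a diffeomorphism of sets is a bijection that, together with its inverse, is the restriction of a smooth map.

**Example 4.1.** The equation $(2\xi_1-1)^2=(2\xi_2-1)^3$ gives a model on five variables that is locally a cusp times a Euclidean space. The cusp lies at strictly positive distributions.

## 5. Conclusions

We proved that smoothness over all tables admits no effective characterization. For elementary statements, undecidability begins exactly at two conditioning variables. Computations on small tables cannot replace a criterion, since the size of the first singular table has no computable bound.

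Any effectively described class of always smooth models must therefore leave some of them out. Theorem 4.2 also shows what is at stake in keeping concurrent responses out of the labels of a regression graph.

Our lists are long, and the results do not rule out complete criteria for particular families of graphs. We have not tried to minimize the number of variables in Theorem 4.1. We also leave open the complexity of smoothness for ordinary conditional independencies on binary tables.

## Appendices

### A.1. Further results

We use two theorems from group theory.

- **Slobodskoi [23]** (see also Bridson and Wilton [3]). No algorithm decides, given a finite presentation and a word, whether the word is trivial in every finite quotient of the presented group.
- **Mal'cev [16].** In a finitely generated group of invertible real matrices, every nontrivial element is nontrivial in some finite quotient.

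We also need a standard fact on prescribed margins.

**Lemma 6.** *Let $\mathcal A$ be a family of subsets of $V$. For $A\in\mathcal A$, let $q_A^\delta$ be distributions on $\mathcal I_A$ that are differentiable in $\delta$ and agree on intersections. Suppose that the $q_A^0$ are margins of a strictly positive $p_0$. Then, for small $\delta$, the $q_A^\delta$ are the margins of a differentiable curve of strictly positive distributions through $p_0$.*

**Proof.** Let $u_A$ be the uniform distribution on $\mathcal I_A$. Decompose $(q_A^\delta-q_A^0)/u_A$ into its pure interactions $g_L$, for $\varnothing\neq L\subseteq A$, with respect to $u_A$. By agreement on intersections, $g_L$ does not depend on $A$. Put $p_\delta=p_0+u_V\sum_Lg_L$, with each $L$ counted once. This has the required margins, and it is positive for small $\delta$. □

### A.2. Proofs

**Proof of Lemma 1.** The Möbius parameters $\mu_A(i_A)=P(X_A=i_A)$, where $A\neq\varnothing$ and $i_A$ contains no first category, are affine coordinates on the simplex. The statement $\langle A,B|\varnothing\rangle$ is equivalent to $\mu_{A'\cup B'}=\mu_{A'}\mu_{B'}$ for all nonempty $A'\subseteq A$ and $B'\subseteq B$. Hence all the constraints are linear in the coordinates $\log\mu$, and the solution set is a manifold.

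Now replace each variable, independently with probability $t$, by an independent uniform variable. This preserves positivity and all the constraints. At $t=1$ every distribution is uniform, so the solution set is connected. □

**Proof of Lemma 2.** Suppose that $\mathcal M$ is locally Euclidean. Its local dimension is constant along the connected set $\mathcal M_0$, so it equals $\dim\mathcal M_0$ there. By invariance of domain, $\mathcal M_0$ is open in $\mathcal M$. This contradicts the existence of the limit point. □

**Proof of Theorem 3.1.** For a walk $\omega$, let $K_\omega$ be the product of the operators along it, and let $K_0=0$. If $ab$ lies on a directed cycle, then (1) gives $\|K_{ab}\|\le\kappa\|K_{ab}\|$ with $\kappa<1$, so $K_{ab}=0$. Thus, throughout $\mathcal M(\mathcal J)$,
$$K_{ab}=K_{\omega(a,b)}\quad\text{for all pairs }ab.\tag{4}$$

Call a triple *used* if it carries a statement of order one, and select one statement $\langle a,b|c\rangle$ on each used triple. Let $\mathcal M'$ be the set of positive distributions that satisfy (4) and whose three-way Möbius parameters on used triples are those of $p_{ac}p_{bc}/p_c$.

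These equations express the coordinates of the non-free pairs and the used triples as rational functions of the other coordinates. Hence $\mathcal M'$ is an open subset of a graph, and so a manifold. Also $\mathcal M(\mathcal J)\subseteq\mathcal M'$.

*Consistent lists.* On $\mathcal M'$ we have $K_{ab}=K_{ac}K_{cb}$ for each statement $\langle a,b|c\rangle$. For a selected statement, $p_{abc}$ and $p_{ac}p_{bc}/p_c$ therefore have the same two-way margins and the same three-way coordinates. So the statement holds.

If the triple carries another statement, say $\langle a,c|b\rangle$, then $ab$ and $ac$ lie on a cycle. Hence $K_{ac}=0$ and $p_{abc}=p_ap_{bc}$, so that statement holds too. The marginal statements follow from (4). Thus $\mathcal M(\mathcal J)=\mathcal M'$.

*Inconsistent lists.* Some statement forces $K_{\omega_1}=K_{\omega_2}$, where $\omega_1=(v_0,\dots,v_k)$ is a walk and $\omega_2\ne\omega_1$ is either $0$ or a walk of length at most $k$. Let every variable have at least $k+2$ categories and a uniform margin. Choose unit vectors $e_i\in H_{v_i}$, orthogonal when they lie in the same space.

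For each free pair $ab$, set
$$K_{ab}=t\sum e_i\langle e_{i'},\cdot\rangle,$$
where the sum is over $|i-i'|=1$ with $v_i=a$ and $v_{i'}=b$. Keep the other free coordinates at their uniform values. For small $t$ this defines a point of $\mathcal M'$, which tends to the uniform distribution $u$ as $t\to0$.

The only way from index $0$ to index $k$ in at most $k$ unit steps is $0,1,\dots,k$. Therefore $\langle e_0,K_{\omega_1}e_k\rangle=t^k$, while $\langle e_0,K_{\omega_2}e_k\rangle=0$. So $\mathcal M(\mathcal J)$ contains no neighborhood of $u$ in $\mathcal M'$.

On the other hand, let $\chi$ be a pure interaction on a nonempty set that is neither a non-free pair nor a used triple. For small $t$, the distribution $u(1+t\chi)$ satisfies each $\langle a,b|C\rangle\in\mathcal J$. Indeed, its margin on $\{a,b\}\cup C$ is constant in $a$ or in $b$. These directions span a space of dimension $\dim\mathcal M'$. If $\mathcal M(\mathcal J)$ were a $C^1$ manifold at $u$, it would thus contain a neighborhood of $u$ in $\mathcal M'$, a contradiction. □

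**Proof of Lemma 3.** Fix a distribution in $\mathcal M$. For each vertex $v$ of $\Gamma$, let $E_v\subseteq H_v$ be the image of $K_{v\bar v}$.

*Step 1: relations.* For a diamond $r=(u,z_1,z_2,u')$ and $z\in\{z_1,z_2\}$, L2 gives
$$K_{zu}K_{u\bar u}=K_{z\bar u}=K_{zr}K_{r\bar u}=K_{z\bar z}K_{\bar zr}K_{r\bar u}.$$
Hence $K_{zu}$ restricts to a map $B_{zu}:E_u\to E_z$ for every ordered adjacent pair, and $B_{uz}=B_{zu}^*$. Moreover,
$$K_{u'z}K_{zu}K_{u\bar u}=K_{u'z}K_{zr}K_{r\bar u}=K_{u'r}K_{r\bar u}.$$
The right-hand side does not depend on $z$, so
$$B_{u'z_1}B_{z_1u}=B_{u'z_2}B_{z_2u}.\tag{5}$$

*Step 2: isometries.* By (5) for diamonds of the first kind, $C_u=B_{zu}^*B_{zu}$ does not depend on the neighbor $z$. Let $F_u$ be its image. Since $B_{zu}B_{zu}^*=C_z$, the polar decomposition reads
$$B_{zu}=U_{zu}C_u^{1/2}=C_z^{1/2}U_{zu}.$$
Here $U_{zu}$ maps $F_u$ isometrically onto $F_z$, vanishes on $\ker C_u$, and satisfies $U_{uz}=U_{zu}^*$. It follows that
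$$B_{u'z}B_{zu}=U_{u'z}U_{zu}C_u.\tag{6}$$
Thus the isometries $U_{zu}:F_u\to F_z$ also satisfy (5).

*Step 3: a representation.* Put $T_{g,i}=U_{i,(g,i)}U_{(g,i),i+1}:F_{i+1}\to F_i$. For $t=(g_0,g_1,g_2)\in R$, let $W_i:F_i\to F_t$ be the common value of the two products along the diamond from $i$ to $t$. Then $T_{g_i,i}=W_i^{-1}W_{i+1}$, and so
$$T_{g_0,0}T_{g_1,1}T_{g_2,2}=I.\tag{7}$$

Using the triple $(e,e,e)$, identify $F_0,F_1,F_2$ so that every $T_{e,i}=I$. The rearrangements of $(g,g',e)$ give $T_{g,i}=T_{g',i'}^{-1}$ whenever $i\ne i'$. Hence $T_{g,i}$ does not depend on $i$. By (7), $g\mapsto T_{g,0}$ defines a finite-dimensional representation of $G$.

Mal'cev's theorem and the hypothesis give $T_{w,0}=T_{e,0}$. By (6),
$$K_{0z_w}K_{z_w1}=K_{0z_e}K_{z_e1}\quad\text{on }E_1.\tag{8}$$

*Step 4: feedback.* The first step of L3 shows that the image of $K_{1y_j}$ lies in $E_1$. By L4, (8) and L3,
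$$K_{f_jy_j'}=K_{f_j0}K_{0z_e}K_{z_e1}K_{1y_j}K_{y_jy_j'}=K_{f_jy_j}K_{y_jy_j'}=0.$$
Therefore $K_{f_jy}=0$, and by L5 every leaf is independent of $y$.

If the two children of a node are each independent of $y$, the first statement of L6 makes them jointly independent of $y$. The second then makes the node independent of $y$. By induction $K_{oy}=0$, and so $K_{hy}=0$. Every remaining active pair is reached from $[h,y]$ by steps, so its operator vanishes as well. □

**Proof of Lemma 4.** Let $\varepsilon$ be the largest value of $\|K_{ab}\|$ over the active pairs. Every active pair is the end of a step, or is $[c,y]$ for an internal node $c$.

In the first case, its norm is at most $\varepsilon$ times the norm of the link.

In the second case, let $A=\{c',c''\}$. The conditional law of $X_A$ given $X_y$ is the product of the two univariate conditional laws. Near the uniform distribution, it therefore differs by $O(\varepsilon)$ from $p_{c'}p_{c''}$, and hence by $O(\varepsilon)$ from its own average over $X_y$. Thus $\|K_{Ay}\|\le C\varepsilon$, where $C$ depends only on the table. By (1), $\|K_{cy}\|\le C\varepsilon\|K_{cA}\|$.

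The norms of the links and of the $K_{cA}$ tend to zero at the uniform distribution. In a small neighborhood we get $\varepsilon\le\varepsilon/2$, so $\varepsilon=0$. □

**Proof of Lemma 5.** We prescribe the margins on which the statements are made, and then apply Lemma 6.

*Step 1: matrices.* Take a finite quotient, of order $d$, in which $w$ is nontrivial. Let $\Pi_g$ be the permutation matrices of its regular representation. On the edges of $\Gamma$, set
$$U_{i,(g,i)}=\Pi_g,\qquad U_{(g,i),i+1}=I,\qquad U_{t,(g_i,i)}=\Pi_{g_0}\cdots\Pi_{g_i},$$
and $U_{vu}=U_{uv}^\top$. For every diamond, $U_{u'z}U_{zu}$ is the same for both choices of $z$. It is $I$ for the first kind. It is $\Pi_{g_0}\cdots\Pi_{g_{i-1}}$ for the second kind, read as $I$ when $i=0$.

The permutation $\Pi_w$ has no fixed point, so its cycles can be properly colored with three colors. Let $D_1,D_2,D_3$ be the diagonal projections onto the color classes. Then
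$$D_1+D_2+D_3=I,\qquad D_j\Pi_wD_j=0.$$

*Step 2: laws of the links.* Let the left variables take values in $\{-1,1\}^d$, except for the internal tree nodes other than $o$, which are defined in Step 4. Let the right variables take values in the set $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ of signed unit vectors. All these variables have uniform margins.

Let $Q$ be a permutation matrix or a diagonal projection. We couple two variables $a,b$ on the same side *through* $Q$ as follows.

- For a permutation, set $X_a=QX_b$.
- For a projection, copy the coordinates that $Q$ retains, and multiply the others by independent fair signs.

The *link law* with matrix $L_{ab}=\tau Q$ uses this coupling with probability $\tau$, and independence otherwise. With $L_{ba}=L_{ab}^\top$, it satisfies
$$E(X_a|X_b)=L_{ab}X_b,\qquad E(X_b|X_a)=L_{ba}X_a.\tag{9}$$

Put $\sigma=1/(N+1)$, and assign the following matrices:

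- $L_{uv}=\sigma^2U_{uv}$ on the edges of $\Gamma$;
- $L_{\bar zr}=\sigma U_{zu}$ for $r=(u,z_1,z_2,u')$ and $z\in\{z_1,z_2\}$;
- $L_{\bar1y_j}=L_{f_j0}=\sigma D_j$;
- $\sigma I$ on the other links of L1–L4;
- $I/3$ on the links of L5.

*Step 3: laws of the steps.* Give each pair $[a,b]$ occurring in a step the density $1+x_a^\top A_{ab}x_b$ with respect to the uniform law. Give the three variables of a step the Markov law obtained by gluing the link law to the law of the initial pair. This law satisfies the statement of the step. By (9), its margin on the final pair has the same form, with
$$A_{a'b}=L_{a'a}A_{ab}\qquad\text{or}\qquad A_{ab'}=A_{ab}L_{bb'}.\tag{10}$$

Start from $A_{oy}=9\delta I$ and follow the steps using (10). We obtain
$$A_{hy}=\delta I,\qquad A_{v\bar v}=\sigma^2\delta I,\qquad A_{zr}=\sigma^3\delta U_{zu},$$
$$A_{z\bar u}=\sigma^4\delta U_{zu},\qquad A_{u'r}=\sigma^5\delta U_{u'z}U_{zu}.$$
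Only the pairs $[z,\bar u]$ and $[u',r]$ end more than one step, and all their steps give the displayed values. Continuing,
$$A_{f_jy_j}=\sigma^8\delta D_j\Pi_wD_j=0,\qquad A_{f_jy}=\sigma^{10}\delta D_j,\qquad A_{l_{jk}y}=\tfrac19\sigma^{10}\delta D_j.$$
In particular, the marginal independence in L3 holds.

*Step 4: the law of the tree.* We need a joint law of the tree and $y$ that satisfies L6 and has the prescribed margins on $[l_{jk},y]$ and $[o,y]$. We amplify by majority voting, an idea that goes back to von Neumann [24].

Given $X_y$, draw the leaves independently from their prescribed conditional laws. Suppose that $X_y=\pm\mathbf e_\nu$ and that $\nu$ has color $j$. Then all coordinates of all leaves are independent signs. They are fair, except for coordinate $\nu$ of $l_{j1},\dots,l_{jn}$, which has mean $\pm\sigma^{10}\delta/9$.

Each internal node other than the root lists all coordinates of its two children, flipping each independently with probability $\gamma$. Choose $0<\gamma<1/2$ with $(1-2\gamma)^{3n}\ge1/2$. The children of the root then hold a noisy copy of every leaf coordinate. Each mean has been multiplied by a constant in $[1/2,1]$.

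For a coordinate $\nu$ of color $j$, let $M_\nu$ be the majority of the copies of coordinate $\nu$ of $l_{j1},\dots,l_{jn}$. The function
$$\phi_\nu(\delta)=E(M_\nu\mid X_y=\mathbf e_\nu)$$
is an odd polynomial. At fair inputs, the derivative of the mean of a majority with respect to the mean of one input is
$$2^{-(n-1)}\binom{n-1}{(n-1)/2}\ge(2n)^{-1/2}.$$
By the choice of $n$,
$$\phi_\nu'(0)\ge\sqrt{n/2}\,\frac{\sigma^{10}}{18}>9.$$
Hence $\theta_\nu(\delta)=9\delta/\phi_\nu(\delta)$ extends analytically to $\delta=0$, with a value in $(0,1)$.

Given its children, let the root have independent coordinates with means $\theta_\nu(\delta)M_\nu$. Different $M_\nu$ use disjoint sets of signs. So, given $X_y=\pm\mathbf e_\nu$, the coordinates of the root are independent. Coordinate $\nu$ has mean $\pm9\delta$, and the others are fair. This is exactly the margin with $A_{oy}=9\delta I$.

The law just defined is strictly positive for small $\delta$, including $\delta=0$. It satisfies L6, because disjoint subtrees are independent given $X_y$ and each node is generated from its children.

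*Step 5: a joint distribution.* We have prescribed laws on the triples of the steps, and on the set formed by the tree and $y$. Distinct steps have distinct triples. Two of these sets meet in a link, an active pair, a single variable or the empty set. In every case their laws agree there.

It remains to realize them at $\delta=0$ by one positive distribution $p_0$. For the variables of L1–L4, select at most one of the $N$ links. Each link is selected with its probability $\tau\in\{\sigma,\sigma^2\}$, so that none is selected with probability at least $\sigma$. Couple the ends of the selected link, and draw all other variables independently and uniformly.

Draw the tree independently, from its law at $\delta=0$. Finally, let each relay copy either of the two variables linked to it, with probability $1/3$ each. Otherwise, let it take an independent uniform value.

This distribution is strictly positive. The two variables linked to a relay and the variable $y$ are mutually independent and uniform. Thus the triple of every step has its link law on the link, with the third variable independent and uniform. The tree is independent of $y$. These are the prescribed margins at $\delta=0$, and $p_0\in\mathcal M_0$.

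Lemma 6 now gives a curve $p_\delta\in\mathcal M$. Since $A_{hy}=\delta I$, the first coordinates of $X_h$ and $X_y$ have covariance $\delta/d$.

On any larger table, split the categories of each variable into subcategories, chosen uniformly and independently of everything else. This preserves positivity, all the statements and the covariance just computed. □

**Proof of Theorem 3.2.** The lists are computable from the presentation, and they do not depend on $d$. By Lemma 1, $\mathcal M_0$ is a connected smooth manifold. Point (i) is then Lemma 3. Point (ii) follows from Lemmas 2, 4 and 5. Slobodskoi's theorem gives undecidability. □

**Proof of Corollary 3.1.**

*Point i.* The pairs $(G,w)$ for which $w$ is nontrivial in some finite quotient can be enumerated. An enumeration of the always smooth lists would enumerate the other pairs, contradicting Slobodskoi's theorem.

*Point ii.* Suppose that $F$ exists. By quantifier elimination over the reals, we can test whether $\mathcal M=\mathcal M_0$ on each of the finitely many tables within the bound. If equality fails on one of them, we are in case (ii) of Theorem 3.2. Otherwise $\mathcal J$ is smooth on these tables, hence always smooth, and we are in case (i). This would decide Slobodskoi's problem.

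*Point iii.* Marginal independencies are zero constraints on the multivariate logistic parameterization, which is complete and hierarchical, see Lupparelli et al. [15]. Conversely, zero constraints on any complete and hierarchical parameterization give a smooth model [1]. So the property holds exactly in case (i).

*Point iv.* By Lemmas 3 and 5, $\mathcal J$ implies $\langle h,y|\varnothing\rangle$ exactly in case (i). □

**Proof of Theorem 4.1.** We first color the variables of Definition 3.3 with five colors, so that variables in the same statement have different colors.

- Give color 1 to the midpoints and the $f_j$, color 2 to the corners and centers, and color 3 to $h$.
- Color the tree from the root with 1, 2 and 3, giving the children of each node the two remaining colors.
- Give each relay a color in $\{1,2,3\}$ different from those of the two variables linked to it.
- Give color 4 to the $\bar v$ and the $y_j'$, and color 5 to $y$, the $y_j$ and the diamonds.

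Introduce one response for each color. The rows are the statements of $\mathcal J$. The columns are the nonempty subsets of the variable sets of these statements.

Impose the grid statements. In the context $(Z_1=\rho,Z_3=0)$, impose the statement $\rho$ on the responses with the corresponding colors. Whenever $s$ is a subset of the variables of $\rho$, impose (2) with $A$ the set of colors of $s$.

A point of this model gives a positive distribution on the variable set of each statement of $\mathcal J$. These distributions satisfy their statements and agree on intersections. The proofs of Lemmas 3 and 4 use nothing more, so they apply here.

The subset on which all active pairs are independent is defined by marginal independencies within the $P_\rho$ and by equalities of margins. The law of the covariates is a free factor. By Lemma 1, this subset is a connected smooth manifold. It coincides with the model near the uniform distribution, and it is the whole model in case (i) of Theorem 3.2.

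In case (ii), let the responses have sufficiently many categories. Apply Lemma 5 to the table on which each variable has as many categories as the response of its color. Take for $P_\rho$ and $Q_s$ the corresponding margins of $p_\delta$, with the remaining responses independent and uniform. Lemma 2 shows that the model is not a manifold. □

**Proof of Theorem 4.2.**

*Step 1: elementary equations.* Multiply each polynomial by $\xi_1$ to remove its constant term. Write the resulting equation as $F^+=F^-$, where both sides are nonzero and have nonnegative integer coefficients. If necessary, add $\xi_1$ to both sides.

Starting from $\xi_1,\dots,\xi_k$ and $1/2$, products and averages of two numbers compute $F^+/2^b$ and $F^-/2^b$ for a common $b$. To add two terms, equalize their powers of 2 by multiplying by $1/2$, and then average them. All intermediate values lie in $(0,1)$.

We thus obtain a set $\mathcal V\subset(0,1)^L$, which is the graph of a polynomial map over $\mathcal X$. It is defined by $\lambda_*=1/2$, for a distinguished index $*$, and by equations of the forms
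$$\lambda_s=\lambda_t\lambda_{s'},\qquad \lambda_s=(\lambda_{s'}+\lambda_{s''})/2,\qquad \lambda_s=\lambda_t.\tag{11}$$

*Step 2: the list.* The columns are $1,\dots,L$ and two more, denoted by $-$ and $+$. Each $Q_s$ is a product distribution. Write $\pi_s=Q_s(Y_1=1)$ and $\lambda_s=Q_s(Y_2=1)$.

A row is a quadruple $\rho=(s;s_1,s_0;t)$ of columns. For this row, impose (2) for $Y_2$ at column $t$, and impose (3) at column $s_i$ with $Y_2=i$, for $i=0,1$. These three statements determine $P_\rho$, which is strictly positive. Finally, impose (2) for $Y_1$ at column $s$. This last statement says
$$\pi_s=\lambda_t\pi_{s_1}+(1-\lambda_t)\pi_{s_0}.\tag{12}$$

Include the rows $(s;+,-;s)$ for $s=1,\dots,L$. They give $\pi_s=\pi_-+(\pi_+-\pi_-)\lambda_s$. Include also the row $(*;-,+;*)$ and, for the three kinds of equations in (11), the rows
$$(s;s',-;t),\qquad(s;s',s'';*),\qquad(s;+,-;t).$$
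If $\pi_+=\pi_-$, all these additional equations (12) hold. If $\pi_+\ne\pi_-$, they are equivalent to $\lambda_*=1/2$ and (11).

Hence the model is diffeomorphic to
$$\mathcal O\times\{(\lambda,\pi_-,\pi_+)\in(0,1)^{L+2}:\ \pi_-=\pi_+\ \text{ or }\ \lambda\in\mathcal V\}.$$
The open convex set $\mathcal O$ parameterizes $\lambda_-$, $\lambda_+$ and the law of the covariates.

*Step 3: conclusions.* The subset $\pi_-=\pi_+$ is a connected manifold, smoothly embedded in the simplex. It is the whole model if $\mathcal X$ is empty, which proves (i).

It always coincides with the model near points where $\lambda_*\ne1/2$. If $\mathcal X$ is nonempty, its points with $\lambda\in\mathcal V$ are limits of points with $\pi_-\ne\pi_+$, so Lemma 2 applies. The open subset $\pi_-<\pi_+$ is diffeomorphic to $\mathcal X\times\mathbb R^q$. This proves (ii).

Finally, real solvability of systems of equations $x=1$, $x+x'=x''$ and $xx'=x''$ is complete for the existential theory of the reals, and it is NP-hard, see Schaefer and Štefankovič [22]. Substitute $x=(2\xi-1)/\{\xi(1-\xi)\}$, which maps $(0,1)$ bijectively onto $\mathbb R$, and clear denominators. Each resulting equation has bounded size. So the numbers of rows, columns and cells are polynomial in the size of the system. The model is smooth exactly when the system has no solution. □
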